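\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{How Much Can a Robust Lower Bound Adapt to the Sample Size?\\
Bayes Factors from the P-Values of Symmetric Monotone Tests of Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Robust Lower Bound of Pericchi and P\'erez multiplies $-ep\log p$ by a function of the sample size $n$. We ask how large this function can be if the result is to be a true lower bound, whichever test produced the $p$-value. We consider location models with a continuous log-concave error density, statistics that are permutation invariant, monotone and translation equivariant, and the Bayes factor based on the $p$-value alone.

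For bounded prior densities we give an explicit lower bound, valid for all $n$ and $p$. At fixed $p$ its order in $n$ is optimal, if the prior density is continuous and positive at the null value. The bound diverges exactly when both hazard rates of the errors are unbounded.

For normal errors we identify the least favorable test exactly. Given $p_1<1/2$, for all large $n$ and simultaneously for all sizes up to $p_1$, the test based on the sample maximum has the smallest local power among all permutation invariant monotone tests.
\end{abstract}

\section{The Same P-Value from a Different Test}

\begin{quote}
\textit{P values are the most commonly used tool to measure evidence against a hypothesis or hypothesized model.}\hfill (Sellke, Bayarri and Berger, 2001)
\end{quote}

The Robust Lower Bound $B_L(p)=-ep\log p$ of Sellke et al.\ (2001) is defined for $p<1/e$. Its derivation assumes a shape for the distribution of the $p$-value under the alternative, and does not require the test to be efficient. It ignores the sample size, however, and so misses the paradox of Lindley (1957): in large samples a fixed $p$-value favors the null hypothesis.

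Pericchi and P\'erez (2017) therefore multiply $B_L$ by a \emph{stabilizing function}. For one parameter their Adaptive Robust Lower Bound (ARLB) is
\[
O_L(p,1,n)=B_L(p)\,\frac{\Gamma(1/2)}{e}\left[\frac{2n}{\chi^2_p(1)+\log n}\right]^{1/2},
\]
which grows like $\sqrt{n/\log n}$. Other calibrations also use the sample size:
\begin{itemize}
\item Held and Ott (2016) compute minimum Bayes factors for $t$ and $F$ tests.
\item Aust, Pawel and Wagenmakers (2026) study Jeffreys's approximation for Wald tests, roughly $3p\sqrt n$.
\item Betancourt, Clare and Pericchi (2026) bound intrinsic Bayes factors.
\end{itemize}
Each of these is tied to a particular statistic or likelihood. The ARLB itself comes from an expansion of the likelihood ratio, and it approximates Bayes factors well in that setting. Yet its formula accepts the $p$-value of any test.

\subsection{Which stabilizing function gives a true lower bound?}

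We answer this question for log-concave location models and symmetric, monotone, equivariant statistics. Theorem~\ref{th:general} gives a stabilizing function $g(n)$ of optimal order. This order is $\sqrt n$ for triangular errors, $\sqrt{\log n}$ for normal errors and constant for logistic errors. The rate of the ARLB can be guaranteed only if the errors are bounded. Theorem~\ref{th:normal} solves the underlying extremal problem exactly for normal errors, $p\le p_1<1/2$ and large $n$.

The closest earlier work lies outside the Bayesian literature. Keller, Mossel and Sen (2012) consider increasing critical regions that are invariant under a transitive group of permutations. For normal data they prove that a region of size $p$ has power slope at least $c\,p(1-p)\sqrt{\log n}$, with $c$ unspecified. They note that the sample maximum attains this order, and they extend the bound to a class that includes exponential power densities. They also ask which test is the worst, and for which measures such results fail.

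We assume invariance under \emph{all} permutations. In that class, Theorem~\ref{th:general} gives the correct order for every continuous log-concave density, including the polynomial rates. Theorem~\ref{th:normal} shows that the worst test for normal data is the maximum test of Tippett (1931), for large $n$ and as long as its power is at most $p_1$. For the corresponding isoperimetric problem without symmetry, see Bobkov (1996) and Barthe and Huou (2014).

\section{A Lower Bound That Does Not Depend on the Test}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $f(x-\theta)$, where $f$ is continuous and log-concave on $\mathbb R$, with distribution function $F$. We test $H_0:\theta=0$. Under the alternative, $\theta$ has a prior density $\pi\le M$.

\begin{definition}
$\mathcal T_n$ is the class of statistics $T:\mathbb R^n\to\mathbb R$ that are symmetric (invariant under all permutations), nondecreasing in each argument, and equivariant: $T(x_1+\theta,\dots,x_n+\theta)=T(x)+\theta$.
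\end{definition}

The class contains the mean, the trimmed means, the order statistics and the Hodges--Lehmann estimator. We shall see that each $T\in\mathcal T_n$ has a null density $h_T$, which is positive wherever $0<P_0(T>t)<1$. So a $p$-value $p=P_0(T>t)\in(0,1)$ determines $t=t_p$, and the Bayes factor based on it is
\begin{equation}\label{eq:BF}
B^T_{01}(p)=\frac{h_T(t_p)}{\int h_T(t_p-\theta)\pi(\theta)\,d\theta}
=\frac{h_T(t_p)}{E_0\,\pi(t_p-T)}\ \ge\ \frac{J_n(p)}{M},
\qquad J_n(p)=\inf_{T\in\mathcal T_n}h_T(t_p).
\end{equation}

Put $I(s)=f(F^{-1}(1-s))$ and $\sigma(s)=\sqrt{s(1-s)}$. The function $I$ is concave, with $I(0)=I(1)=0$. Our stabilizing function is
\begin{equation}\label{eq:g}
g(n)=\inf_{0<s<1}\ I(s)\max\left\{\frac1{\sigma(s)^2},\ \frac{\sqrt n}{2\sigma(s)}\right\}.
\end{equation}
By concavity, $g(n)\ge 2I(1/2)>0$.

Two lemmas are needed. By a \emph{region} we mean a symmetric increasing Borel set $A\subset\mathbb R^n$. Write $\tau_A=P_0(A\mid X_2,\dots,X_n)$.

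\begin{lemma}[Keller, Mossel and Sen, 2012, Proposition 1.6 and Lemma 3.5]\label{lem:russo}
The power $\beta_A(\theta)=P_\theta(A)$ of a region is differentiable, and $\beta_A'(0)=nE\,I(\tau_A)$.
\end{lemma}

For $A=\{T>t\}$ we have $\beta_A(\theta)=P_0(T>t-\theta)$. Hence $T$ has the bounded density $h_T(t)=nE\,I(\tau_A)$.

For a random variable $\tau$ in $[0,1]$ and a function $\Psi$, write
\[
u(t)=P(\tau>t),\qquad D(\tau)=\Psi(E\tau)-\int_0^1\Psi(u(t))\,dt .
\]
We shall also use $k_s(t)=1_{\{t<s\}}-s$ on $[0,1]$, for which
\begin{equation}\label{eq:k}
u-E\tau=E\,k_\tau,\qquad \textstyle\int k_s=0,\qquad \|k_s\|_1=2\sigma(s)^2,\qquad \|k_s\|_2=\sigma(s).
\end{equation}
The next lemma is a form of the usual induction on coordinates. Because of symmetry, the inductive step has to be checked only when $\tau$ violates the desired inequality.

\begin{lemma}\label{lem:ind}
Let $\Psi$ be continuous with $\Psi(0)=\Psi(1)=0$, and let $w_0=0,w_1,w_2,\dots$ be bounded Borel functions on $[0,1]$. Suppose that, for every $m\ge1$ and every $\tau$,
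\begin{equation}\label{eq:step}
E\,w_m(\tau)<\Psi(E\tau)\quad\Longrightarrow\quad D(\tau)\le E\,(w_m-w_{m-1})(\tau).
\end{equation}
Then $E\,w_n(\tau_A)\ge\Psi(P_0(A))$ for every $n$ and every region $A\subset\mathbb R^n$.
\end{lemma}

\begin{proof}
Let $\tau=\tau_A$ and $p=E\tau=P_0(A)$. The sections of $A$ in the first coordinate are half-lines, so almost surely $X\in A$ if and only if $1-F(X_1)<\tau$. Thus $P_0(A\mid X_1)=u(1-F(X_1))$. By symmetry, $P_0(A\mid X_n)$ has the same law.

For $n\ge2$, fixing $X_n$ leaves a region in $\mathbb R^{n-1}$, and induction gives
\[
E\,w_{n-1}(\tau)\ge E\,\Psi(P_0(A\mid X_n))=\Psi(p)-D(\tau).
\]
For $n=1$ the two outer expressions are both zero. If $Ew_n(\tau)<\Psi(p)$, then (\ref{eq:step}) gives $Ew_n(\tau)\ge Ew_{n-1}(\tau)+D(\tau)\ge\Psi(p)$, a contradiction.
\end{proof}

\begin{theorem}\label{th:general}
Let $f$ be continuous and log-concave. There is an absolute constant $C_0$ such that, for all $n\ge1$ and $0<p<1$,
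\[
p(1-p)\,g(n)\le J_n(p)\le C_0\,g(n).
\]
In particular, every $T\in\mathcal T_n$ and every prior density $\pi\le M$ satisfy
\begin{equation}\label{eq:main}
B_{01}^T(p)\ge\frac{p(1-p)\,g(n)}{M}.
\end{equation}
Now fix $p$ and a bounded $\pi$ that is continuous and positive at $0$. Then $\inf_TB^T_{01}(p)/g(n)$ stays between two positive constants. If $g(n)\to\infty$, then $\inf_TB_{01}^T(p)\sim J_n(p)/\pi(0)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} We use Lemma~\ref{lem:ind} with $\Psi(v)=v(1-v)$ and $w_m=\min\{m\sigma^2,2\sqrt m\,\sigma\}$. Let
\[
Z=\sqrt m\,\sigma(\tau),\qquad a=E[Z^2;Z\le2]^{1/2},\qquad b=E[Z;Z>2].
\]
The premise of (\ref{eq:step}) gives $a^2+2b<1/4$. Hence $a<1/2$ and $2a+b\le2a+(1/4-a^2)/2\le1$. By (\ref{eq:k}) and Minkowski's inequality,
\[
D(\tau)=\|u-E\tau\|_2^2\le\frac{(a+b)^2}m\le\frac{a^2+b}m\le E(w_m-w_{m-1})(\tau),
\]
where the last step uses $2(\sqrt m-\sqrt{m-1})\ge1/\sqrt m$. So (\ref{eq:step}) holds. Since $nI\ge g(n)w_n$, Lemma~\ref{lem:russo} gives $h_T(t)\ge g(n)P_0(T>t)P_0(T\le t)$ for every $t$.

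\emph{Upper bound.} Fix $s\le1/2$, and let $T$ be the $k$th largest observation, with $k=\lceil ns\rceil$. Then $h_T(t)=I(v)b_k(v)$, where $v=1-F(t)$ and $b_k$ is the Beta$(k,n-k+1)$ density. Concavity gives $I(v)\le I(s)\max\{v/s,(1-v)/(1-s)\}$. If $N$ is Binomial$(n,v)$, then
\[
v\,b_k(v)=k\,P(N=k),\qquad(1-v)\,b_k(v)=(n-k+1)P(N=k-1).
\]
By Stirling's formula both probabilities are $O(k^{-1/2})$, uniformly in $v$ and $n$. As $n\le k/s$, we get
\[
\sup_t h_T(t)=O\big(I(s)\sqrt k/s\big)=O\big(I(s)\max\{1/s,\sqrt{n/s}\}\big).
\]
The case $s>1/2$ follows by reflection. Now take the infimum over $s$.

\emph{Bayes factors.} By the lower bound, the logit of $P_0(T\le t)$ has slope at least $g(n)$ wherever it is finite. So for each $\delta>0$, the probability $P_0(|T-t_p|\le\delta)$ is bounded away from zero uniformly in $n$ and $T$. It tends to one uniformly in $T$ if $g(n)\to\infty$. The denominator $E_0\pi(t_p-T)$ in (\ref{eq:BF}) therefore lies between positive constants, and in the latter case it tends to $\pi(0)$ uniformly.
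\end{proof}

This tells us when Lindley's paradox holds for all these tests at once.

\begin{corollary}\label{cor}
Fix $p$ and $\pi$ as in the last part of Theorem~\ref{th:general}.
\begin{enumerate}
\item If both hazard rates $f/(1-F)$ and $f/F$ are unbounded, then $\inf_TB_{01}^T(p)\to\infty$. Otherwise it stays bounded.
\item If $\inf_TB^T_{01}(p)\ge c\sqrt{n/\log n}$ for some $c>0$ and all large $n$, then $f$ has bounded support.
\end{enumerate}
\end{corollary}

\begin{proof}
The hazard rates are the monotone functions $I(s)/s$ and $I(s)/(1-s)$. If one of them is bounded, let $s$ tend to the corresponding endpoint in (\ref{eq:g}). If neither is, the first term in (\ref{eq:g}) is large near the endpoints, and the second tends to infinity uniformly elsewhere.

For part 2, both $I(1/n)$ and $I(1-1/n)$ are at least $g(n)/(2n)$, hence at least a constant times $(n\log n)^{-1/2}$. By concavity $\int_0^1ds/I(s)<\infty$. This integral is the length of the support.
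\end{proof}

\begin{remark}
The density of the two-sided $p$-value $2\min(p,1-p)$ at $\alpha$ is the average of the densities of $p$ at $\alpha/2$ and $1-\alpha/2$. So (\ref{eq:main}) holds for it, with $\alpha/2$ in place of $p$.
\end{remark}

\subsection{Examples}

\subsubsection{A normal mean with known variance}

Take unit variance. Then $I(s)=I(1-s)$, and $I(s)/s\sim\sqrt{2\log(1/s)}$ as $s\to0$. Use the first term of (\ref{eq:g}) for $s\le(\log n)^2/n$ and the second for larger $s\le1/2$, and compare with $s=1/n$. This gives $g(n)\sim\sqrt{2\log n}$. Table~\ref{tab} shows how much the choice of test matters.

\begin{table}[ht]
\centering
\begin{tabular}{rcccc}
\hline
$n$ & Bound (\ref{eq:main}) & Maximum & Mean & ARLB\\
\hline
50 & 0.24 & 0.41 & 1.83 & 0.95\\
500 & 0.33 & 0.48 & 5.78 & 2.65\\
10000 & 0.43 & 0.56 & 25.9 & 10.4\\
\hline
\end{tabular}
\caption{Calibrations of a one-sided $p=0.05$ for normal data and a $N(0,1)$ prior. The columns ``Maximum'' and ``Mean'' give $h_T(t_p)/M$ for those statistics.}
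\label{tab}
\end{table}

\subsubsection{Lighter and heavier tails}

For the triangular density $(1-|x|)_+$ we have $I(s)=\sqrt{2\min(s,1-s)}$, so $g(n)\ge\sqrt{n/2}$. Here every $T\in\mathcal T_n$ yields a factor of order at least $\sqrt n$. Logistic and Laplace errors have bounded hazard rates, and no growth can be guaranteed.

\subsubsection{The rate of an exponential distribution}

Write $\ell(s)=-s\log s$ and $\omega(s)=\ell(1-s)$. The ratio
\[
\frac{\omega(s)}{\ell(s)}=\frac{-\log(1-s)}{s}\cdot\frac{1-s}{-\log s}
\]
is strictly increasing, because both factors are. The following lemma is essentially the tensorization argument of Bobkov (1996). We prove it in the form needed here and in Section~\ref{sec:exact}.

\begin{lemma}\label{lem:tensor}
Let $\Theta=\ell$, or $\Theta=\min\{a\omega,b\ell\}$ with $a,b\ge0$. Then $nE\,\Theta(\tau_A)\ge\Theta(P_0(A))$ for every region $A\subset\mathbb R^n$.
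\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ind} with $\Psi=\Theta$ and $w_m=m\Theta$, it suffices to show $E\Theta(\tau)+\int\Theta(u)\ge\Theta(p)$ whenever $E\tau=p$. The left side is concave in the law of $\tau$. That law is a mixture of laws with mean $p$ and at most two atoms. So let $\tau$ take values $s_1\le s_2$ with probabilities $1-c$ and $c$, where $0<c<1$. The left side becomes
\[
(1-c)\Theta(s_1)+c\,\Theta(s_2)+(s_2-s_1)\Theta(c).
\]
For fixed $c$ and $p$ this is concave in $(s_1,s_2)$, so we may assume $s_1=s_2$, $s_1=0$ or $s_2=1$. The first case is an equality. In the second, $p=cs_2$; use $\ell(p)=c\ell(s_2)+s_2\ell(c)$ and the fact that $\Theta/\ell$ is nondecreasing. In the third, use $\omega(p)=(1-c)\omega(s_1)+(1-s_1)\omega(c)$ and the fact that $\Theta/\omega$ is nonincreasing.
\end{proof}

Let $Y_i$ be exponential with rate $\lambda$, and test $\lambda=\lambda_0$. Then $X_i=\log(\lambda_0Y_i)$ follows a location model with $\theta=\log(\lambda_0/\lambda)$ and $I=\ell$. The sample minimum attains the bound of Lemma~\ref{lem:tensor}, so
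\[
J_n(p)=-p\log p=B_L(p)/e\qquad\text{for every }n.
\]
The inequality here is a form of the closure property of distributions with increasing failure rate average (Block and Savits, 1976). The intrinsic prior $\lambda_0/(\lambda+\lambda_0)^2$, used by Pericchi and P\'erez, makes $\theta$ standard logistic, with $M=1/4$. Thus $B^T_{01}(p)\ge(4/e)B_L(p)$ for all $n$ and $T\in\mathcal T_n$. By Corollary~\ref{cor}, no unbounded function of $n$ can replace $4/e$.

\section{The Least Favorable Test for Normal Data}\label{sec:exact}

The exact answer needs weights for which the sample maximum gives equality. Put $y(s)=-\log(1-s)$.

\begin{definition}
A function $R$ on $[0,\infty)$ is \emph{$\eps$-regular} if it is concave, $C^1$ and piecewise $C^2$, and
\[
R(0)=0,\qquad1\le R'\le1.9,\qquad R'(1)\le1+\eps,\qquad-\lambda R''(\lambda)\le\eps.
\]
Given such an $R$ and a constant $C$, set $w_m=\min\{W_m,\ C\sqrt m\,\sigma\}$, where
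\[
W_m(s)=\begin{cases}(1-s)R(m\,y(s)),&s\le\eps,\\ \infty,&\eps<s<1-\eps,\\ m(1-s),&s\ge1-\eps.\end{cases}
\]
\end{definition}

The first lemma below does not depend on the error distribution. The second fits the weights to the normal density $\phi$, whose distribution function is $\Phi$.

\begin{lemma}\label{lem:key}
For each $p_1<1/2$ there are $C>0$ and $\eps\in(0,1/2)$ with the following property. For every $\eps$-regular $R$, every $n$ and every region $A\subset\mathbb R^n$ with $p=P_0(A)\le p_1$,
\[
E\,w_n(\tau_A)\ge(1-p)R(y(p)).
\]
\end{lemma}
\begin{proof}This is proved in Appendix~\ref{app:A}.\end{proof}

\begin{lemma}\label{lem:fit}
Let $f=\phi$, and fix $C>0$ and $\eps\in(0,1/2)$. For all sufficiently large $n$ and all $0<p\le1/2$, there are an $\eps$-regular $R$, a number $\gamma>0$ and a function $\Theta=\min\{a\omega,b\ell\}$ with $a,b\ge0$, such that
\[
nI\ge\gamma w_n+n\Theta\ \text{ on }[0,1],\qquad
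\gamma(1-p)R(y(p))+\Theta(p)=n\,\Phi(x_{n,p})^{n-1}\phi(x_{n,p}),
\]
where $\Phi(x_{n,p})^n=1-p$.
\end{lemma}
\begin{proof}This is proved in Appendix~\ref{app:B}.\end{proof}

\begin{theorem}\label{th:normal}
Let the errors be standard normal and let $p_1<1/2$. There is $n_0$ such that the following holds for all $n\ge n_0$ and all $0<p\le p_1$.
\begin{enumerate}
\item Every symmetric increasing region $A$ of size $p$ satisfies
\[
\beta_A'(0)\ge n\,\Phi(x_{n,p})^{n-1}\phi(x_{n,p}),
\]
with equality for $A_*=\{\max_iX_i>x_{n,p}\}$. The right side therefore equals $J_n(p)$.
\item Every such region satisfies $\beta_A(\theta)\ge\beta_{A_*}(\theta)$ at each $\theta>0$ for which $\beta_{A_*}(\theta)\le p_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $C$ and $\eps$ from Lemma~\ref{lem:key}, and then $R$, $\gamma$ and $\Theta$ from Lemma~\ref{lem:fit}. Lemmas~\ref{lem:russo}, \ref{lem:tensor} and~\ref{lem:key} give
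\[
\beta_A'(0)\ge\gamma E\,w_n(\tau_A)+nE\,\Theta(\tau_A)\ge\gamma(1-p)R(y(p))+\Theta(p).
\]
This is the inequality in part 1. Equality for $A_*$ follows from $\beta_{A_*}(\theta)=1-\Phi(x_{n,p}-\theta)^n$.

Applying part 1 to the translates of $A$ gives $\beta_A'\ge J_n(\beta_A)$ as long as $\beta_A\le p_1$, with equality for $A_*$. So in part 2 either $\beta_A(\theta)>p_1$, or
\[
\int_p^{\beta_A(\theta)}\frac{dv}{J_n(v)}\ge\theta=\int_p^{\beta_{A_*}(\theta)}\frac{dv}{J_n(v)}.\qedhere
\]
\end{proof}

Fix $p<1/2$ and a bounded prior density that is continuous and positive at $0$. The two theorems and Mills' ratio give the sharp calibration for normal data:
\begin{equation}\label{eq:sharp}
\inf_{T\in\mathcal T_n}B^T_{01}(p)\ \sim\ \frac{-(1-p)\log(1-p)}{\pi(0)}\,\sqrt{2\log n}\qquad(n\to\infty).
\end{equation}

\begin{remark}
The choice $p_1=1/e$ covers the whole domain of the Robust Lower Bound with a single $n_0$. The limit $1/2$ cannot be raised. For fixed $p$, the sample minimum has $h_T(t_p)\sim\ell(p)\sqrt{2\log n}$, and $\ell(p)<\omega(p)$ when $p>1/2$.
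\end{remark}

\section{Final Comments}

A stabilizing function of order $\sqrt{n/\log n}$ carries an assumption about the efficiency of the test. When that assumption is in doubt, (\ref{eq:main}) is a guarantee for the whole class $\mathcal T_n$. For normal data, (\ref{eq:sharp}) is asymptotically the most that any such guarantee can give.

The results concern one location parameter with a known error density, so they do not cover the $t$ test. We have not computed $n_0$. We do not know whether Theorem~\ref{th:normal} holds for every $n$, or at $p=1/2$. The question of Keller, Mossel and Sen for regions that are only transitive is not settled here.

\begin{thebibliography}{99}
\bibitem{APW} Aust, F., Pawel, S. and Wagenmakers, E.-J. (2026). Extracting Bayesian evidence from frequentist $p$-values. arXiv:2607.12132.
\bibitem{BH} Barthe, F. and Huou, B. (2014). Perimeters, uniform enlargement and high dimensions. arXiv:1411.3564.
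\bibitem{BCP} Betancourt, F., Clare, R. and Pericchi, L. (2026). Bounds on intrinsic Bayes factors and least favorable intrinsic priors for general statistical hypothesis testing. arXiv:2607.10035.
\bibitem{BS} Block, H. W. and Savits, T. H. (1976). The IFRA closure problem. \emph{Ann. Probab.} 4, 1030--1032.
\bibitem{B} Bobkov, S. G. (1996). Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.} 24, 35--48.
\bibitem{HO} Held, L. and Ott, M. (2016). How the maximal evidence of $p$-values against point null hypotheses depends on sample size. \emph{Amer. Statist.} 70, 335--341.
\bibitem{KMS} Keller, N., Mossel, E. and Sen, A. (2012). Geometric influences. \emph{Ann. Probab.} 40, 1135--1166.
\bibitem{L} Lindley, D. V. (1957). A statistical paradox. \emph{Biometrika} 44, 187--192.
\bibitem{PP} Pericchi, L. R. and P\'erez, M. E. (2017). Converting P-values in adaptive robust lower bounds of posterior probabilities to increase the reproducible scientific ``findings''. arXiv:1711.06219.
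\bibitem{SBB} Sellke, T., Bayarri, M. J. and Berger, J. O. (2001). Calibration of $p$ values for testing precise null hypotheses. \emph{Amer. Statist.} 55, 62--71.
\bibitem{T} Tippett, L. H. C. (1931). \emph{The Methods of Statistics}. Williams and Norgate, London.
\end{thebibliography}

\appendix

\section{The weighted inequality of Lemma~\ref{lem:key}}\label{app:A}

We may assume $p_1\ge0.45$. The constants $K$, $C$, $L$, and those implied by $O(\cdot)$, depend only on $p_1$. The number $\eps$ is chosen last, sufficiently small. Regularity gives
\begin{equation}\label{eq:R}
0\le R'(\lambda)-R'(\lambda')\le\min\{0.9,\ \eps\log(\lambda'/\lambda)\}\qquad(0<\lambda\le\lambda').
\end{equation}

\paragraph{The function $\Psi$.}
Let $\Psi_R(v)=(1-v)R(y(v))$. On $[p_1,1/2]$ it is within $O(\eps)$ of $\omega$, together with two derivatives. Choose $\kappa\in(0.9,1)$ so that $\omega$ and $\kappa\ell$ cross inside $(p_1,1/2)$. Fix a smooth convex $\chi(x)\ge|x|$ that equals $|x|$ outside a neighborhood of $0$, taken small compared with $|\omega-\kappa\ell|$ at $p_1$ and at $1/2$. Define
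\[
\Psi=\begin{cases}\Psi_R&\text{on }[0,p_1],\\
\frac12\{\Psi_R+\kappa\ell-\chi(\Psi_R-\kappa\ell)\}&\text{on }[p_1,1/2],\\
\kappa\ell&\text{on }[1/2,1].\end{cases}
\]
Then $\Psi$ is $C^1$ and vanishes at $0$ and $1$. On the middle interval $\Psi\le\min\{\Psi_R,\kappa\ell\}$, and $\Psi'$ is a convex combination of $\Psi_R'$ and $\kappa\ell'$. There $\Psi''$ is bounded, and is at most the same combination of the second derivatives. We claim, for some $K\ge1$:
\begin{itemize}
\item[(a)] $\Psi''\le-1/2$, \ $-1\le\Psi'\le2$, \ and $\Psi\le\Psi_R$.
\item[(b)] $\Psi'(v)-\Psi'(v')\le\min\{0.9,\ 2\eps\log(v'/v)\}+K(v'-v)$ for $v<v'$.
\item[(c)] $\Psi(v)/v-\Psi'(v)\le\kappa$.
\item[(d)] The derivative of $\Psi(v)/(1-v)$ with respect to $y=y(v)$, namely $\Psi(v)/(1-v)+\Psi'(v)$, is at most $R'(y)$. For $v\ge1/2$ it is at most $1/2$.
\end{itemize}
Claims (a) and (b) follow from (\ref{eq:R}), from $\Psi_R'=R'(y)-R(y)$ and $\Psi_R''=(R''(y)-R'(y))/(1-v)$, and from $\ell\le\omega\le\Psi_R$ on $[1/2,1]$.

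It suffices to check (c) and (d) for $\Psi_R$ on $(0,1/2]$ and for $\kappa\ell$ on $[0.45,1)$. By (\ref{eq:R}), $R(y)/y\le R'(y)+\eps$. So for $\Psi_R$ the left side of (c) is
\[
R(y)/v-R'(y)\le1.9(2\log2-1)+2\eps<0.9,
\]
and the derivative in (d) equals $R'(y)$. For $\kappa\ell$, (c) is an equality, and the derivative in (d) is $\kappa\{-\log v/(1-v)-1\}<1/2$.

\paragraph{The inequality to be proved.}
By Lemma~\ref{lem:ind} it remains to verify (\ref{eq:step}). Let $\tau$ have mean $p$, now arbitrary in $(0,1)$, and suppose that
\begin{equation}\label{eq:budget}
E\,w_m(\tau)<\Psi(p)\le2p.
\end{equation}
Let $\mathcal B=\{C\sqrt m\,\sigma(\tau)<W_m(\tau)\}$, with $C\ge1$. Split the complement of $\mathcal B$ into the three events
\[
\mathcal F:\ Lp/m<\tau\le\eps,\qquad \mathcal U:\ \tau\ge1-\eps,\qquad \mathcal S:\ \tau\le\min\{\eps,Lp/m\}.
\]
For $s\le\eps$ put $\Delta(s)=W_m(s)-W_{m-1}(s)$, so that $\Delta(s)\ge(1-\eps)s$. Put $\zeta=E[1-\tau;\mathcal U]$. Then
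\begin{equation}\label{eq:gain}
E(w_m-w_{m-1})(\tau)\ge\frac{C}{2\sqrt m}E[\sigma(\tau);\mathcal B]+E[\Delta(\tau);\mathcal F]+\zeta+E[\Delta(\tau);\mathcal S].
\end{equation}
We bound $D(\tau)$ by the right side in three steps.

\paragraph{Step 1: the events $\mathcal B$ and $\mathcal F$.}
Write $u-p=e_1+e_2$, where $e_1=E[k_\tau;\mathcal B^c]$ and $e_2=E[k_\tau;\mathcal B]$. Since $W_m\ge m\sigma^2$, (\ref{eq:k}) and (\ref{eq:budget}) give
\[
\|e_1\|_1\le4p/m,\qquad\|e_2\|_2\le2p/\sqrt m.
\]
On $\mathcal B\cup\mathcal F$ replace $\tau$ by a Bernoulli variable with conditional mean $\tau$. The result $\tau_1$ has mean $p$, and its survival function is $u_1=u-E[k_\tau;\mathcal B\cup\mathcal F]$. By concavity,
\[
D(\tau)-D(\tau_1)\le\int\Psi'(u)(u_1-u)=E[c(\tau);\mathcal B\cup\mathcal F],\qquad c(s)=-\int\Psi'(u)\,k_s.
\]
We bound $c(s)$ in two ways. By (a) and (b),
\[
|\Psi'(u)-\Psi'(p)|\le(K+6)\min\{1,|u-p|/p\}\le(K+6)\big(\sqrt{|e_1|/p}+|e_2|/p\big).
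\]
The last expression has $L^2$ norm at most $4(K+6)/\sqrt m$. Since $\int k_s=0$, the Cauchy--Schwarz inequality gives $c(s)\le C\sigma(s)/(2\sqrt m)$ with $C=8(K+6)$.

Next, since $u$ is nonincreasing, (b) gives
\[
c(s)=\int_0^s\!\!\int_s^1\{\Psi'(u(t'))-\Psi'(u(t))\}\,dt'\,dt
\le0.9s+K\!\int(u-p)k_s\le0.9s+K\Big(\frac{4p}m+2p\sqrt{\frac sm}\Big).
\]
Take $L=(120K)^2$. For $Lp/m<s\le\eps$ we obtain $c(s)\le(0.9+6K/\sqrt L)s=0.95s\le\Delta(s)$. Thus the first two terms of (\ref{eq:gain}) bound $D(\tau)-D(\tau_1)$.

\paragraph{Step 2: the event $\mathcal U$.}
On $\mathcal U$ replace $\tau_1$ by $1$. The result $\tau_2$ takes values in $[0,\eps]\cup\{1\}$ and has mean $p_2=p+\zeta$. Let $\mu=P(\tau_2=1)$. Then $0\le p_2-\mu\le\eps$, and the survival function of $\tau_2$ is $u_2=\max\{u_1,\mu\}$.

If $\zeta=0$, nothing has changed. Otherwise $\mu>0$, and concavity gives $\Psi(\mu)-\Psi(v)\le(\mu-v)\Psi(\mu)/\mu$ for $v\le\mu$, as well as $\Psi(p)-\Psi(p_2)\le-\zeta\Psi'(p_2)$. Hence
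\[
D(\tau_1)-D(\tau_2)\le\zeta\,\{\Psi(\mu)/\mu-\Psi'(p_2)\}.
\]
If $\mu\le\eps$, the expression in braces is at most $\Psi'(0)-\Psi'(p_2)\le0.9+2K\eps$. If $\mu>\eps$, then $p_2\le2\mu$, and (b) and (c) bound it by $\kappa+(K+2)\eps$. In all cases $D(\tau_1)-D(\tau_2)\le\zeta$.

\paragraph{Step 3: the event $\mathcal S$.}
Let $\nu=1-\mu$, and let $S$ have the law of $\tau_2$ given $\tau_2<1$. If $\nu=0$ or $S\equiv0$, then $D(\tau_2)=0$ and we are done. Otherwise put
\[
\bar s=ES,\qquad\delta=E|S-\bar s|\le2\bar s,\qquad z=y(\bar s),\qquad y_2=y(p_2).
\]
Since $1-p_2=\nu(1-\bar s)$, we have $y(\mu)=y_2-z\ge0$. Since $S\le\min\{\eps,Lp/m\}$ and $p\le y_2$, we have
\begin{equation}\label{eq:core}
m\,y(S)\le2Ly_2,\qquad mz\le2Ly_2.
\end{equation}
As $\Delta(0)=0$, the last term of (\ref{eq:gain}) is $\nu E\Delta(S)$. We must show $D(\tau_2)\le\nu E\Delta(S)$.

By (a), $\Psi(v)\ge\Psi(\mu)(1-v)/\nu+(v-\mu)(1-v)/4$ on $[\mu,1]$. If $S'$ is an independent copy of $S$, then $\int(u_2-\mu)(1-u_2)=\nu^2E|S-S'|/2\ge\nu^2\delta/2$. Therefore
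\[
\frac{D(\tau_2)}{\nu}\le(1-\bar s)\left\{\frac{\Psi(p_2)}{1-p_2}-\frac{\Psi(\mu)}{1-\mu}\right\}-\frac{\nu\delta}8.
\]
If $\mu\ge1/2$, then by (d) this is at most $(1-\bar s)z/2\le\bar s/2\le E\Delta(S)$, as required. If $\mu<1/2$, then by (d) it is at most $\Delta(\bar s)+(1-\bar s)G-\delta/16$, where
\[
G=\{R(y_2)-R(y_2-z)\}-\{R(mz)-R(mz-z)\}.
\]
So it suffices to prove
\begin{equation}\label{eq:last}
\Delta(\bar s)-E\Delta(S)+(1-\bar s)G\le O(\eps)\,\delta.
\end{equation}

With $y=y(s)$,
\[
\Delta'(s)=mR'(my)-(m-1)R'((m-1)y)-\{R(my)-R((m-1)y)\}=R'(my)+O(\eps)
\]
for $s\le\eps$, by (\ref{eq:R}). Since $E(S-\bar s)=0$, it follows that
\[
\Delta(\bar s)-E\Delta(S)=E\int_{\bar s}^S\{R'(mz)-R'(my(t))\}\,dt+O(\eps)\delta.
\]
When $S<\bar s$, the integral is at most $\eps\int_S^{\bar s}\log(2\bar s/t)\,dt\le2\eps(\bar s-S)$. When $S>\bar s$, (\ref{eq:R}) and (\ref{eq:core}) bound the integrand by $d+\eps\log(2L)$, where $d=(R'(mz)-R'(y_2))_+\le0.9$. As $E(S-\bar s)_+=\delta/2$,
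\begin{equation}\label{eq:jensen}
\Delta(\bar s)-E\Delta(S)\le d\delta/2+O(\eps)\delta.
\end{equation}

\emph{Suppose $mz\le y_2$.} Then $G\le0$ by concavity. Also, by (\ref{eq:R}) and $z\le y_2$,
\[
G=\int_0^z\{R'(y_2-t)-R'(mz-t)\}\,dt\le-zd+\eps\int_0^z\log\frac{y_2}{y_2-t}\,dt\le-z(d-\eps).
\]
Since $z\ge\delta/2$, we get $G\le-(d-\eps)_+\delta/2$. Together with $\bar s\le\eps$ and (\ref{eq:jensen}), this proves (\ref{eq:last}).

\emph{Suppose $mz>y_2$.} Then $d=0$, and $m\ge2$ because $z\le y_2$. By (\ref{eq:budget}) and (a),
\[
\nu EW_m(S)+m\zeta\le\Psi(p)\le\Psi(p_2)+\zeta\le\nu(1-\bar s)R(y_2)+\zeta.
\]
The function $W_m$ is $2m$-Lipschitz on $[0,\eps]$, so
\[
(1-\bar s)R(mz)=W_m(\bar s)\le(1-\bar s)R(y_2)+2m\delta.
\]
As $R'\ge1$, this gives $mz-y_2\le3m\delta$. Now
\[
G=\int_{y_2}^{mz}\{R'(x-z)-R'(x)\}\,dx\le\eps\int_{y_2}^{mz}\log\frac x{x-z}\,dx.
\]
If $m\ge4L$, then $x\ge mz/(2L)\ge2z$ by (\ref{eq:core}), and the last integrand is at most $2z/x\le4L/m$. If $2\le m<4L$, the mean of this decreasing integrand is at most its mean over $[z,2z]$, which is $2\log2\le8L/m$. In both cases $G\le24L\eps\delta$, and (\ref{eq:last}) follows.

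The three steps establish (\ref{eq:step}). Since $\Psi=\Psi_R$ on $[0,p_1]$, Lemma~\ref{lem:key} is proved. \qed

\section{The normal weights of Lemma~\ref{lem:fit}}\label{app:B}

For $s=1-\Phi(x)$ put $z=y(s)=-\log\Phi(x)$, $r(z)=\phi(x)/\Phi(x)$ and $\rho(z)=r(z)/z$. Then
\[
I(s)=(1-s)r(z)=\rho(z)\omega(s),\qquad r'=x+r,\qquad r''=x+r-1/r.
\]
As $z\to0$ we have $x^2\sim2\log(1/z)$, and Mills' expansion gives $\rho=x+1/x+O(x^{-3})$. Hence
\begin{equation}\label{eq:mills}
-z\rho'=\rho-r'\sim\frac1x,\qquad-zr''\sim\frac1x,\qquad z^2\rho''=zr''+2(\rho-r')\sim\frac1x.
\end{equation}
So near $0$ the function $r$ is concave, and $\rho$ is decreasing and convex.

Let $z_0=(\log n)^2/n$, $s_0=1-e^{-z_0}$ and $\rho_0=\rho(z_0)\sim\sqrt{2\log n}$. Since (\ref{eq:mills}) holds uniformly on $(0,z_0]$ as $n\to\infty$, every $o(1)$ below is uniform in $p$. There are two cases.
\begin{itemize}
\item Case A: $p\ge n^{-2}$. Put $z_1=z_0$ and $\gamma_0=\rho_0$.
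\item Case B: $p<n^{-2}$. Put $z_1=y(p)$ and $\gamma_0=0.45\rho_0$.
\end{itemize}
In both cases put
\[
z_*=\frac{y(p)}n,\qquad a=\rho(z_1)-\gamma_0,\qquad b=\frac{a\,\omega(p)}{\ell(p)},\qquad\gamma=r'(z_1)-a.
\]
Then $z_*<z_1\le z_0$, $a\ge0$, $\gamma_0-o(1)\le\gamma\le\gamma_0$ and $\Theta(p)=a\omega(p)$. In Case A, $\Theta=0$.

\paragraph{The function $R$.}
Let $\tilde r=r$ on $[z_*,z_1]$, continued by its tangent line beyond $z_1$. On $[0,z_*]$ let $\tilde r(z)=z\{\rho(z_*)+\rho'(z_*)(z-z_*)\}$. By (\ref{eq:mills}), $\tilde r$ is concave and $C^1$, with
\[
-z\tilde r''(z)=o(1),\qquad\tilde r'(0)=r'(z_*)+o(1).
\]
Moreover $\tilde r\le r$ on $[0,z_1]$ by the convexity of $\rho$, and $\tilde r(z)\le\rho(z_1)z$ for $z\ge z_1$. Define
\[
R(\lambda)=\{n\,\tilde r(\lambda/n)-a\lambda\}/\gamma.
\]
Then $\gamma(1-p)R(y(p))+\Theta(p)=n(1-p)r(z_*)$, which is the identity in the lemma.

By construction $R$ is concave, $R(0)=0$, $R'\ge1$ and $-\lambda R''=o(1)$. In Case A we have $n^{-3}\le z_*\le1/n$, so $R'(0)\le\sqrt3+o(1)$ and $R'(1)=1+o(1)$. In Case B we have $R'(1)=1$ and $z_1/z_*=n$, while $x\ge(2+o(1))\sqrt{\log n}$ on $[z_*,z_1]$. Integrating $-r''$ over this interval gives
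\[
R'(0)\le1+\frac{1+o(1)}{0.9\sqrt2}<1.9.
\]
So $R$ is $\eps$-regular for large $n$.

\paragraph{The inequality $I\ge\gamma w_n/n+\Theta$.}
Take $n$ so large that $s_0\le\eps$.

If $y(s)\le z_1$, then $\gamma W_n(s)/n+a\omega(s)=(1-s)\tilde r(y(s))\le I(s)$.

If $z_1<y(s)\le z_0$, we are in Case B, and $\gamma W_n(s)/n\le\gamma_0\omega(s)$. It suffices to show $Q(s)\ge b$, where
\[
Q=(I-\gamma_0\omega)/\ell=(\rho-\gamma_0)\,\omega/\ell.
\]
We have $Q(p)=b$. Also $Q$ is increasing on $(0,s_0]$, because there $\rho-\gamma_0\ge0.55\rho$ and so
\[
\frac{d\log Q}{d\log z}=\frac{2+o(1)}{x^2}-\frac{\rho-r'}{\rho-\gamma_0}\ge\frac{2-1/0.55+o(1)}{x^2}>0.
\]

It remains to treat $s>s_0$. The same calculation with $\gamma_0=0$ shows that $I/\ell$ is increasing near $0$. This ratio tends to $0$ at $0$ and is bounded away from zero outside any neighborhood of $0$. For large $n$, its minimum over $[s_0,1)$ is therefore at $s_0$. In Case B we have $b\le Q(s_0)=0.55\,I(s_0)/\ell(s_0)=o(1)$, and so $\Theta\le0.55I$ on $[s_0,1]$. In Case A this holds trivially.

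For $s_0<s\le1-s_0$, use $I\ge\sigma^2/2$ and $\sigma(s)\ge\sigma(s_0)\sim(\log n)/\sqrt n$. Since $\gamma=O(\sqrt{\log n})$, for large $n$
\[
I-\Theta\ge0.45\,I\ge\gamma C\sigma/\sqrt n\ge\gamma w_n/n.
\]

For $s>1-s_0$, the symmetry and concavity of $I$ give $I(s)/(1-s)\ge I(s_0)/s_0\ge\rho_0(1-s_0)$. Also $\Theta(s)\le b(1-s)$ and $w_n(s)/n\le1-s$. So it suffices that $\rho_0(1-s_0)\ge\gamma+b$. In Case B this holds because $\gamma+b\le0.45\rho_0+o(1)$. In Case A, $b=0$ and $\rho_0-\gamma\sim1/\rho_0$ by (\ref{eq:mills}), which exceeds $\rho_0s_0$ for large $n$. \qed

\end{document}
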